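\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Dichotomy for Approximate Energy Minimization\\ via Baker's Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baker's technique gives approximation schemes for maximizing any sum of nonnegative potentials. For minimization it works for some potentials and fails for others. We determine exactly which. Let $\Gamma$ be a finite set of nonnegative rational-valued potentials, of any arities, on any finite label set. If $\Gamma$ has a fractional polymorphism that is \emph{symmetric up to homotopy}, then minimizing the energy admits an efficient polynomial-time approximation scheme (EPTAS) on planar graphs, minor-closed classes of bounded local treewidth and bounded-crossing-number graphs. The same holds on $H$-minor-free graphs when $\Gamma$ can pin labels. For every other $\Gamma$, minimization is NP-hard to approximate within some constant factor, already on two-dimensional lattices with interactions of bounded range. The criterion is decidable. It includes NP-hard cases outside the previously known sufficient condition. Our algorithm uses linear programming to remove all long-range dependence from an instance before applying Baker's layering.
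\end{abstract}

\section{Introduction}

\subsection{The Model}

Maximum a posteriori (MAP) estimation in a graphical model amounts to minimizing a sum of local potentials. Fix a set $D$ of $q$ labels and a finite set $\Gamma$ of \emph{potentials} $\phi:D^r\to\mathbb{Q}_{\ge0}$. The arity $r$ may vary, and the pairwise model is the case $r\le2$. An instance of $\MIN(\Gamma)$ is a graph $G$ with vertex set $V$, together with a list of \emph{terms}. A term $t$ has a rational weight $w_t>0$, a potential $\phi_t\in\Gamma$ and a \emph{scope} $s_t\in V^r$. As is usual for valued constraints, a scope may repeat a vertex. Distinct vertices of a scope must be adjacent in $G$. We seek a \emph{configuration} $\sigma\in D^V$ minimizing the \emph{energy}
\[
E(\sigma)=\sum_t w_t\,\phi_t(\sigma(s_t)).
\]
The minimum is denoted by $\OPT$ and the input size by $n$. We ask for which $\Gamma$ the technique of Baker~\cite{baker} leads to an approximation scheme. The question arises in several areas.

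\medskip\noindent\textbf{MAP Estimation}:
Wang~\cite{wang} gave approximation schemes for \emph{maximizing} nonnegative pairwise energies on four classes: planar, bounded-local-treewidth, $H$-minor-free and bounded-crossing-number graphs. See also~\cite{flm,rwz}. He showed that minimization can be inapproximable on planar graphs, and left its characterization as an open problem. With unrestricted potentials, three labels already make planar minimization exp-APX-complete~\cite{lsh}. So a characterization has to depend on $\Gamma$.

\medskip\noindent\textbf{Valued CSP}:
An \emph{operation} is a map $f:D^2\to D$, applied to tuples coordinatewise. Its \emph{transpose} is $f^\top(a,b)=f(b,a)$. The two \emph{projections} are $p_1(a,b)=a$ and $p_2(a,b)=b$. A \emph{fractional polymorphism} of $\Gamma$ is a probability distribution $\omega$ on operations such that
\begin{equation}\label{eq:fp}
\Ex_{f\sim\omega}\,\phi(f(x,y))\le\tfrac12\big(\phi(x)+\phi(y)\big)
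\qquad\text{for all }\phi\in\Gamma,\ x,y\in D^r.
\end{equation}
It is \emph{symmetric} if $f=f^\top$ for every $f\in\supp\omega$. Submodularity is the example where $\omega$ is uniform on $\{\min,\max\}$. Thapper and \v{Z}ivn\'y~\cite{tz}, building on~\cite{ktz}, classified exact minimization on general graphs. Linear programming solves $\MIN(\Gamma)$ if there is a symmetric fractional polymorphism, and the problem is NP-hard otherwise. Exact minimization on planar graphs is studied in~\cite{fz}.

\medskip\noindent\textbf{Covering Problems}:
Vertex cover is NP-hard on planar graphs, yet Baker's technique applies to it, because two partial covers can be merged. Mezei, Wrochna and \v{Z}ivn\'y~\cite{mwz}, following a suggestion in~\cite{kstw}, asked which constraint types make the technique possible. They proved that \emph{diagonalisability} is sufficient. This condition lets one pass gradually from any configuration to any other within a bounded number of layers. Their work is the closest to ours, and we use their interpolation step.

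\medskip\noindent\textbf{Statistical Physics and Computer Vision}:
Spin systems and image models usually live on a lattice with interactions of bounded range. A \emph{lattice graph of range $R$} has distinct points of $\mathbb{Z}^2$ as vertices, and each edge joins points at $\ell_\infty$-distance at most $R$. After a small perturbation, its straight-line drawing has a bounded number of crossings per edge. So these graphs belong to Wang's bounded-crossing-number class.

\medskip
Our criterion weakens the equation $f=f^\top$ to a deformation.

\begin{Def}\label{def:hs}
Operations $f,g$ are \emph{adjacent} if, whenever $\phi\in\Gamma$ and $\phi(x)=\phi(y)=0$, we have
\[
\phi\big(k_1(x_1,y_1),\dots,k_r(x_r,y_r)\big)=0
\qquad\text{for all }k_1,\dots,k_r\in\{f,g\}.
\]
They are \emph{homotopic} if they are joined by one or more steps between adjacent operations. The set $\Gamma$ is \emph{homotopy-symmetric} if it has a fractional polymorphism $\omega$ such that every $f\in\supp\omega$ is homotopic to $f^\top$.
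\end{Def}

This adjacency relation comes from~\cite{llt,bbdl}. Equations that hold up to homotopy go back to Taylor~\cite{taylor} and have been applied to decision CSPs in~\cite{mo}. Both known tractable cases satisfy Definition~\ref{def:hs}. An operation in the support of a fractional polymorphism is adjacent to itself by~\eqref{eq:fp}, which covers the symmetric case. In the diagonalisable case $p_1$ is homotopic to $p_2$, and we take $\omega$ uniform on $\{p_1,p_2\}$.

\subsection{Main Results}

A PTAS finds a configuration of energy at most $(1+\epsilon)\OPT$ in polynomial time for each fixed $\epsilon\in(0,1]$. It is an EPTAS if the degree of the polynomial does not depend on $\epsilon$. We say that $\Gamma$ \emph{can pin labels} if for each $a\in D$ it contains a unary potential that vanishes exactly at $a$. A bounded-crossing-number graph is given with a drawing on a fixed surface that has a bounded number of crossings per edge. Hidden constants depend on $\Gamma$ and on the graph class.

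We prove a positive result and a matching negative one.

\begin{Thm}\label{thm:pos}
If $\Gamma$ is homotopy-symmetric, then $\MIN(\Gamma)$ admits a deterministic EPTAS with running time $2^{O(1/\epsilon)}n^{O(1)}$ on planar graphs, minor-closed classes of bounded local treewidth and bounded-crossing-number graphs. If $\Gamma$ can also pin labels, the same holds on $H$-minor-free graphs.
\end{Thm}

\begin{Thm}\label{thm:neg}
If $\Gamma$ is not homotopy-symmetric, then there are constants $R$ and $\epsilon_0>0$ such that approximating $\MIN(\Gamma)$ within $1+\epsilon_0$ is NP-hard on lattice graphs of range $R$. This holds even for integer weights bounded by a constant.
\end{Thm}

The criterion is decidable: list the operations that are homotopic to their transposes, and test the linear system~\eqref{eq:fp} over them. We obtain a complete classification.

\begin{Cor}
Assume $\mathrm{P}\ne\mathrm{NP}$. The following are equivalent.
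\begin{enumerate}
\item $\MIN(\Gamma)$ has a PTAS on lattice graphs of every fixed range.
\item $\MIN(\Gamma)$ has an EPTAS on every class of bounded-crossing-number graphs.
\item $\Gamma$ is homotopy-symmetric.
\end{enumerate}
\end{Cor}

Many applications allow arbitrary vertex potentials. The criterion then takes a simple form.

\begin{Cor}\label{cor:cons}
Suppose that $\Gamma$ contains all unary potentials with values in $\{0,1\}$. Then $\Gamma$ is homotopy-symmetric if and only if it has a symmetric fractional polymorphism or $p_1$ is homotopic to $p_2$.
\end{Cor}

In general there are further tractable cases. Let $D=\{-1,0,1\}$, and write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Let $\Gamma$ consist of
\[
|x-a|\quad(a\in D),\qquad x^-y^-,\qquad |x^+-y^+|+x^-+y^-.
\]
The potentials $|x+1|$ and $x^-y^-$ encode vertex cover, so the problem is NP-hard on planar graphs. The last potential vanishes only at $(0,0)$ and $(1,1)$. Hence adjacent operations agree at $(0,1)$, the projections are not homotopic, and $\Gamma$ is not diagonalisable.

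Let $f$ be $\min$ on $\{0,1\}^2$, $p_1$ on $\{-1,0\}^2$, and $0$ elsewhere. Define $g$ in the same way from $\max$ and $p_2$. The uniform distribution on $\{f,g\}$ satisfies~\eqref{eq:fp}. For the first two kinds of potential this follows from convexity and monotonicity. For the third it follows from submodularity, with the decrease in $x^-+y^-$ paying for each coordinate whose arguments are $1$ and $-1$. Resetting the values at $(-1,0)$ and $(0,-1)$ to $0$ gives an operation adjacent to both $f$ and $f^\top$, and likewise for $g$. So Theorem~\ref{thm:pos} applies on all four classes.

The scope of the classification has two limits. First, Theorem~\ref{thm:neg} does not extend to planar graphs unless $\mathrm{P}=\mathrm{NP}$. Minimizing the weight of uncut edges fails our criterion, but is polynomial on planar graphs~\cite{hadlock}. Second, our potentials are finite, so hard constraints are modeled by large weights. The sufficient condition of~\cite{mwz} also allows infinite values, and it covers some further graph classes.

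\subsection{Content Organization}

Section~\ref{sec:pre} collects basic tools. Section~\ref{sec:baker} proves the pruning lemma, which is the main new step of the algorithm, and combines it with Baker's technique. Section~\ref{sec:dec} treats the graph classes and completes the proof of Theorem~\ref{thm:pos}. Section~\ref{sec:hard} proves Theorem~\ref{thm:neg} and Corollary~\ref{cor:cons}.

\section{Preliminaries}\label{sec:pre}

\subsection{Treewidth and layerings}

We use three standard facts about a graph of treewidth $w$.
\begin{itemize}
\item A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}n^{O(1)}$, and every clique lies in one of its bags.
\item A sum of functions on cliques can be minimized by dynamic programming in time $q^{O(w)}n^{O(1)}$. Each vertex may be restricted to a list of labels.
\item Distributions on the labelings of the bags that agree on all intersections are the marginals of a single distribution on configurations.
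\end{itemize}

A \emph{layering} is a map $\lambda:V\to\mathbb{Z}$ that differs by at most $1$ across each edge. A graph is \emph{$c$-layered} if it is given with a layering in which any $m$ consecutive layers induce a subgraph of treewidth at most $cm$.

\subsection{Links and wires}

Let $B\subseteq D^2$. For maps $g,h:B\to D$ put
\[
\link_B(g,h)=\sum_{\phi\in\Gamma}\ \sum_{x,y}\ \sum_{I\subseteq\{1,\dots,r\}}\phi(z^I),
\qquad
z^I_i=\begin{cases}g(x_i,y_i)&\text{if }i\in I,\\ h(x_i,y_i)&\text{if }i\notin I.\end{cases}
\]
Here $x,y$ range over the tuples with $\phi(x)=\phi(y)=0$ and $(x_i,y_i)\in B$ for all $i$. This function is the energy of an instance on two copies of the vertex set $B$. It is symmetric in $g$ and $h$, and $\link_B(g,h)=0$ implies $\link_B(g,g)=0$. Let $L=q^{q^2}$ and define the \emph{wire function}
\[
W_B(g,h)=\min\Big\{\sum_{j=1}^{L}\link_B(g_{j-1},g_j)\ :\ g_0=g,\ g_L=h\Big\}.
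\]
We omit the subscript when $B=D^2$. Two operations are adjacent exactly when their link vanishes. There are $L$ operations, and a homotopy can be padded with repetitions. So $f$ and $g$ are homotopic exactly when $W(f,g)=0$. In that case $W_B(f|_B,g|_B)=0$ for every $B$.

We say that $\omega$ \emph{improves} a function of labels if that function satisfies~\eqref{eq:fp}. This property is preserved by nonnegative combinations and by minimizing over some variables. In particular, every fractional polymorphism improves $W_B$. We call $\omega$ \emph{idempotent} if $f(a,a)=a$ for all $f\in\supp\omega$ and $a\in D$. In that case the property is also preserved by fixing variables.

Let $\kappa\ge1$ bound the ratio of any two positive values of potentials in $\Gamma$. The next lemma is the interpolation step of~\cite{mwz}, restricted to $B$.

\begin{Lem}\label{lem:glue}
Suppose that $W_B(p_1,p_2)=0$, witnessed by maps $h_0=p_1,h_1,\dots,h_L=p_2$ on $B$. Let $\phi\in\Gamma$, let $(x_i,y_i)\in B$ for all $i$, and let $j_1,\dots,j_r\in\{0,\dots,L\}$ differ pairwise by at most $1$. Then
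\[
\phi\big(h_{j_1}(x_1,y_1),\dots,h_{j_r}(x_r,y_r)\big)\le\kappa\big(\phi(x)+\phi(y)\big).
\]
\end{Lem}

\begin{proof}
If $\phi(x)=\phi(y)=0$, the left side is a summand of a vanishing link. Otherwise use the definition of $\kappa$.
\end{proof}

\subsection{Duality and cores}

The next two lemmas are standard for valued constraints; see~\cite{tz}. We prove them in the form that we need. Note that a configuration on the vertex set $D^m$ is a map $D^m\to D$.

\begin{Lem}\label{lem:dual}
Let $\mathcal{O}$ be a set of maps $D^m\to D$. Suppose that no distribution on $\mathcal{O}$ satisfies all the inequalities
\[
\Ex_f\,\phi(f(x^1,\dots,x^m))\le\frac1m\sum_i\phi(x^i)\qquad(\phi\in\Gamma,\ x^i\in D^r).
\]
Then there is an instance on the vertex set $D^m$ in which every $f\in\mathcal{O}$ has larger energy than the average energy of the $m$ projections.
\end{Lem}

\begin{proof}
We may assume that $\mathcal{O}$ is nonempty. By the minimax theorem, some nonnegative rational combination of the inequalities is violated by every $f\in\mathcal{O}$. Use its coefficients as weights.
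\end{proof}

\begin{Lem}\label{lem:core}
For every finite set of potentials there is a set $C$ of labels with the following properties.
\begin{enumerate}
\item[(a)] Every instance has an optimal configuration with values in $C$.
\item[(b)] There is an instance $J$ on the vertex set $C$ for which the identity is optimal. Each optimal $C$-valued configuration $z$ of $J$ is a permutation of $C$, and $\phi(z(x))=\phi(x)$ for all potentials $\phi$ and all $x\in C^r$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $C$ be minimal subject to (a). For each $a\in C$ there is an instance whose optimal $C$-valued configurations all use $a$. Take the disjoint union of these instances, fix an optimal $C$-valued configuration, and identify vertices that receive the same label. This gives an instance on the vertex set $C$. Its optimal configurations lift to optimal configurations of the union, so the $C$-valued ones are permutations.

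Among the instances on $C$ with this last property, choose $J$ with the fewest optimal $C$-valued configurations. Rename its vertices so that the identity is one of them. If $\phi(z(x))$ were not constant over these configurations $z$, adding this term with a small weight would reduce their number.
\end{proof}

\begin{Lem}\label{lem:idem}
If $\Gamma$ is homotopy-symmetric, then its restriction to $C$ is homotopy-symmetric with an idempotent $\omega$.
\end{Lem}

\begin{proof}
By (a) and Lemma~\ref{lem:dual} with $m=1$, there is a random map $u:D\to C$ with $\Ex\,\phi(u(x))\le\phi(x)$ for all $\phi$ and $x$. Every outcome $u$ sends zeros of $\phi$ to zeros of $\phi$, so composing with $u$ preserves homotopies. Draw $f\sim\omega$ independently, and let $f'$ be $u\circ f$ restricted to $C^2$. The law of $f'$ witnesses homotopy-symmetry on $C$.

Put $e(a)=f'(a,a)$. By~\eqref{eq:fp}, the expected energy of $e$ in $J$ is at most that of the identity. So every outcome $e$ is optimal, and is therefore a permutation that preserves all potentials. Replace $f'$ by $e^{-1}\circ f'$.
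\end{proof}

\section{Baker's Technique and Label Pruning}\label{sec:baker}

Baker's technique solves overlapping slabs independently and merges the solutions. For minimization the merge can be expensive. Terms of zero cost may carry a choice of labels over any distance, and two slabs may make opposite choices. We show that linear programming can settle all such choices in advance.

By Lemmas~\ref{lem:core} and~\ref{lem:idem} we may replace $D$ by $C$. So in this section $\omega$ is idempotent and each $f\in\supp\omega$ is homotopic to $f^\top$.

A \emph{relaxation} is a linear program of the following kind. There is a family of vertex sets, called \emph{regions}, that covers $V$. A solution $\mu$ assigns a distribution on $D^\beta$ to each region $\beta$. The constraints require certain pairs of regions to have equal marginals on specified common subsets. They must imply that all regions containing a vertex $v$ have the same marginal $\mu_v$ there. The objective is a nonnegative combination of expectations of potentials, each taken inside one region. Some vertices may be \emph{pinned} to given labels. Restricting to lists $S_v\subseteq D$ means requiring $\supp\mu_v\subseteq S_v$ for all $v$.

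\begin{Lem}[Pruning]\label{lem:prune}
Given a relaxation, we can compute, in time polynomial in its size, lists $S_v$ that respect the pins and have the following properties.
\begin{enumerate}
\item[(a)] Restricting to the lists does not change the optimum of the relaxation.
\item[(b)] The set $B=\bigcup_v S_v\times S_v$ satisfies $W_B(p_1,p_2)=0$.
\end{enumerate}
\end{Lem}

\begin{proof}
Call a nonempty set of labels \emph{closed} if it is closed under every $f\in\supp\omega$. Singletons are closed by idempotence. Start with singleton lists at pinned vertices and with $D$ elsewhere. While some list can be replaced by a closed proper subset without changing the optimum, make the replacement. This takes polynomially many linear programs and gives (a). It remains to prove (b) for the final lists.

Let $\mathcal{M}$ be the compact set of optimal solutions within the lists. For $\mu\in\mathcal{M}$ and $f\in\supp\omega$, define $\mu^f$ on each region as the law of $f(x,y)$, where $x$ and $y$ are independent samples from $\mu$ on that region. This construction commutes with taking marginals, and the lists are closed. So $\mu^f$ is a solution within the lists. By~\eqref{eq:fp}, its objective value averaged over $f$ is at most the optimum. Hence
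\begin{equation}\label{eq:closed}
\mu^f\in\mathcal{M}\qquad\text{for all }\mu\in\mathcal{M},\ f\in\supp\omega.
\end{equation}

For a set $B'\subseteq D^2$ and a map $\nu:B'\to V$, let
\[
\Psi_{B',\nu}(\mu)=\Ex\,W_{B'}(g,h).
\]
Here all the values $g(b)$ and $h(b)$, for $b\in B'$, are independent, and both $g(b)$ and $h(b)$ have law $\mu_{\nu(b)}$. Let $(g',h')$ be an independent copy of $(g,h)$. Since $\omega$ improves $W_{B'}$, every outcome satisfies
\begin{equation}\label{eq:point}
\Ex_f\,W_{B'}\big(f(g,g'),f(h,h')\big)\le\tfrac12\big(W_{B'}(g,h)+W_{B'}(g',h')\big).
\end{equation}
Taking expectations gives
\begin{equation}\label{eq:mean}
\Ex_f\,\Psi_{B',\nu}(\mu^f)\le\Psi_{B',\nu}(\mu).
\end{equation}

Let $\Psi$ be the sum of $\Psi_{B',\nu}$ over all $B'$ and $\nu$. It is continuous on $\mathcal{M}$. Among its minimizers choose $\mu$ with $\sum_v|\supp\mu_v|$ as large as possible. This choice is used only in the analysis. By~\eqref{eq:closed} and~\eqref{eq:mean}, each $\mu^f$ also minimizes $\Psi$, and~\eqref{eq:mean} is an equality for every $B'$ and $\nu$. It follows that~\eqref{eq:point} is an equality for every outcome of positive probability.

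Idempotence gives $\supp\mu^f_v\supseteq\supp\mu_v$. By the choice of $\mu$ the two sets are equal, so $\supp\mu_v$ is closed. The algorithm could not shrink $S_v$, and therefore $\supp\mu_v=S_v$ for all $v$.

Now take $B'=B$. For $(a,b)\in B$ let $\nu(a,b)$ be a vertex whose list contains $a$ and $b$. The outcome $(g,h,g',h')=(p_1,p_2,p_2,p_1)$ has positive probability. For this outcome $f(g,g')=f|_B$ and $f(h,h')=f^\top|_B$. Equality in~\eqref{eq:point} and the symmetry of $W_B$ give
\[
W_B(p_1,p_2)=\Ex_f\,W_B\big(f|_B,\,f^\top|_B\big)=0.\qedhere
\]
\end{proof}

We next describe the layering. Let $k\ge L+2$. Let $\theta:\mathbb{Z}\to\{0,\dots,L\}$ be the function of period $2k$ given by
\[
\theta(i)=\begin{cases}
i&\text{if }0\le i\le L,\\
L&\text{if }L\le i\le k,\\
k+L-i&\text{if }k\le i\le k+L,\\
0&\text{if }k+L\le i\le2k.
\end{cases}
\]
Consider a $c$-layered graph and a \emph{shift} $s\in\{0,\dots,2k-1\}$. Put $j(v)=\theta(\lambda(v)+s)$. Let $U^0$ contain the vertices with $\lambda(v)+s\in[k,2k+L]$ modulo $2k$. Let $U^1$ contain those with $\lambda(v)+s\in[0,k+L]$ modulo $2k$. Each component of $G[U^0]$ or $G[U^1]$ lies in at most $2k$ consecutive layers. So both graphs have treewidth $O(k)$.

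A clique has \emph{type $0$} if $j=0$ on it and \emph{type $1$} if $j=L$ on it. Otherwise it is \emph{mixed}. The empty clique is given type $0$. A clique occupies at most two consecutive layers, which implies the following.
\begin{itemize}
\item A clique of type $b$ lies in $U^b$, and a mixed clique lies in $U^0\cap U^1$.
\item A given clique is mixed for at most a fraction $L/k$ of the shifts.
\end{itemize}

Suppose that we have lists from Lemma~\ref{lem:prune}. Maps $h_0,\dots,h_L$ as in Lemma~\ref{lem:glue} can be found in constant time. If $x^0$ and $x^1$ are labelings of $U^0$ and $U^1$ within the lists, their \emph{merge} is
\begin{equation}\label{eq:merge}
\sigma_v=\begin{cases}
x^0_v&\text{if }j(v)=0,\\
x^1_v&\text{if }j(v)=L,\\
h_{j(v)}(x^0_v,x^1_v)&\text{otherwise.}
\end{cases}
\end{equation}

\begin{Lem}\label{lem:layered}
On $c$-layered graphs, a configuration of energy at most $(1+\epsilon)\OPT$ can be computed in time $2^{O(1/\epsilon)}n^{O(1)}$.
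\end{Lem}

\begin{proof}
Let $k=\lceil3\kappa L/\epsilon\rceil$ and fix a shift. For $b=0,1$ define an energy $E^b$ on $U^b$. It contains the terms whose scopes have type $b$, and the mixed terms with their weights multiplied by $\kappa$.

Form a relaxation whose regions are the bags of tree decompositions of $G[U^0]$ and $G[U^1]$, each of width $O(k)$. Any two regions must agree on their intersection. The objective is the expectation of $E^0+E^1$. Let $\Lambda$ be the optimum, and compute lists by Lemma~\ref{lem:prune}.

An optimal solution within the lists yields a distribution on labelings of $U^0$ and one on labelings of $U^1$. Compute $x^b$ by minimizing $E^b$ within the lists. Then $E^0(x^0)+E^1(x^1)\le\Lambda$. By Lemma~\ref{lem:glue}, the merge $\sigma$ satisfies
\[
E(\sigma)\le E^0(x^0)+E^1(x^1)\le\Lambda.
\]

An optimal configuration is a solution of the relaxation for every shift. So the average of $\Lambda$ over the shifts is at most $(1+2\kappa L/k)\OPT\le(1+\epsilon)\OPT$. We try all shifts. Each relaxation has size $q^{O(k)}n^{O(1)}$.
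\end{proof}

\section{Graph Decompositions}\label{sec:dec}

\subsection{Planar and Bounded-local-treewidth Graphs}

Use breadth-first layers in each component. Given $m$ consecutive layers, contract all earlier layers and delete all later ones. The result is a minor of radius at most $m$. A minor-closed class of bounded local treewidth has linear local treewidth~\cite{dh}, so this minor has treewidth $O(m)$. Hence Lemma~\ref{lem:layered} applies. Planar graphs are a special case.

\subsection{Bounded-crossing-number Graphs}

Suppose that each edge has at most $p$ crossings. Replace every crossing by a vertex, take breadth-first layers, and merge them in consecutive groups of $p+1$. On the original vertices this is a layering in which any $m$ consecutive layers have treewidth $O(m)$; see~\cite{gb,dew}. Again Lemma~\ref{lem:layered} applies.

\subsection{$H$-minor-free Graphs}

The \emph{torso} of a node in a tree decomposition is the graph induced by its bag, with the intersection with each neighboring bag completed to a clique. The following theorem combines the structure theorem~\cite{rs}, its algorithmic form~\cite{dhk}, and the breadth-first layering of almost-embeddable graphs without apices~\cite{dmw}.

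\begin{Thm}[\cite{rs,dhk,dmw}]
For every graph $H$ there is a constant $c$ with the following property. Every $H$-minor-free graph has a tree decomposition in which neighboring bags share at most $c$ vertices, and each torso becomes $c$-layered after the deletion of at most $c$ vertices. The decomposition, the deleted vertices and the layerings can be found in polynomial time.
\end{Thm}

Assume now that $\Gamma$ can pin labels. Then $\omega$ is automatically idempotent, so we keep the label set $D$. Moreover, the maps in Lemma~\ref{lem:glue} satisfy
\begin{equation}\label{eq:diag}
h_j(a,a)=a\qquad\text{whenever }(a,a)\in B,
\end{equation}
because each link includes the unary potential that pins $a$.

A merged labeling may leave the pruned lists. We therefore process the tree from the root and prune again at each node. Inflated weights will keep the errors from accumulating with depth.

Root the decomposition. For a node $u$, let $X_u$ be its bag and $Y_u$ the intersection with its parent's bag, which is empty at the root. Let $A_u$ be the union of $Y_u$ and the deleted vertices of $u$, and put $N_u=X_u\setminus A_u$. Let $V_u$ be the union of the bags in the subtree of $u$. Assign each term to a node whose bag contains its scope. Let $\mathcal{T}_u$ be the set of terms assigned within the subtree of $u$. We apply the layering of Section~\ref{sec:baker} to the torso on $N_u$. The type of a clique of the torso is the type of its part in $N_u$.

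\medskip\noindent\textbf{The relaxation}:
For each shift and each $b\in\{0,1\}$, take a tree decomposition of width $O(k)$ of the torso on $U^b$. The regions of $u$ are $A_u$ and all sets $\beta\cup A_u$, where $\beta$ is a bag of one of these decompositions. Every clique of the torso lies in a region of $u$.

The relaxation $P_u$ uses the regions of all nodes in the subtree of $u$. Regions of the same node must agree on their intersection. For each node $u'\ne u$ of the subtree, the region $A_{u'}$ must agree on $Y_{u'}$ with the regions of the parent that contain $Y_{u'}$.

A solution of $P_u$ can be \emph{conditioned} on any labeling of a subset of $A_u$ that has positive probability. First condition all regions of $u$. Then proceed down the tree. At a node $u'$, reweight every region by the ratio of the new to the old probability of its labels on $Y_{u'}$. All regions of $u'$ contain $Y_{u'}$, so the constraints remain valid. Averaging the conditioned solutions gives back the original solution.

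\medskip\noindent\textbf{Inflated weights}:
A term of $\mathcal{T}_u$ is \emph{near} $u$ if some vertex of its scope is within distance $L$ of $N_u$ in $G[V_u]-A_u$. We claim that a term of arity $r$ is near at most $r(c+1)^L$ nodes.

Let $a_\ell$ be the maximum, over vertices $v$, of the number of nodes $u$ such that $v$ is within distance $\ell$ of $N_u$ in $G[V_u]-A_u$. Let $u_0$ be the highest node whose bag contains $v$. Each such $u$ is either $u_0$ or a proper ancestor of $u_0$. In the second case the path from $v$ to $N_u$ meets $Y_{u_0}$, and $v\notin Y_{u_0}$. Hence $a_0\le1$ and $a_\ell\le1+c\,a_{\ell-1}$, which proves the claim.

Let $M$ be this bound for the largest arity in $\Gamma$. Choose $k=\lceil4\kappa LM/\epsilon\rceil$ and $\eta=2\kappa L/k$, so that $(1+\eta)^M\le1+\epsilon$. In the objective of $P_u$, a term $t\in\mathcal{T}_u$ has weight
\[
w^u_t=w_t(1+\eta)^{m},
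\]
where $m$ counts the nodes in the subtree of $u$ that $t$ is near. Let $\Lambda_u(\alpha)$ be the optimum of $P_u$ when $Y_u$ is pinned to $\alpha$. At the root the optimum is at most $(1+\epsilon)\OPT$. So the next lemma completes the proof of Theorem~\ref{thm:pos}.

\begin{Lem}
Given a labeling $\alpha$ of $Y_u$, we can extend it to $V_u$, in time $2^{O(1/\epsilon)}n^{O(1)}$, so that the terms of $\mathcal{T}_u$ have energy at most $\Lambda_u(\alpha)$.
\end{Lem}

\begin{proof}
By conditioning, some extension of $\alpha$ to $A_u$ can be pinned without raising the optimum. Find one by trying all extensions. Apply Lemma~\ref{lem:prune} with these pins, and let $\mu$ be an optimal solution within the lists. For a labeling $\sigma$ of $X_u$ put
\[
\Phi(\sigma)=\sum_{t\text{ assigned to }u}w_t\phi_t(\sigma(s_t))+\sum_{u'\text{ child of }u}\Lambda_{u'}(\sigma|_{Y_{u'}}).
\]
It suffices to find $\sigma$ that respects the pins and has $\Phi(\sigma)\le\Lambda_u(\alpha)$. We can then recurse once into each child.

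Choose a uniformly random shift. Sample $x^0$ on $U^0$ and $x^1$ on $U^1$ independently according to $\mu$, and let $\sigma$ be their merge~\eqref{eq:merge}. Extend all three labelings by the pins on $A_u$. For each child $u'$ we construct a solution of $P_{u'}$ in which $Y_{u'}$ is pinned to $\sigma$. Write $\mu^b$ for the restriction of $\mu$ to the subtree of $u'$, conditioned on $x^b|_{Y_{u'}}$, whenever the latter is defined.

If $Y_{u'}$ has type $b$, use $\mu^b$. If $Y_{u'}$ is mixed, extend $j$ to $V_{u'}\setminus A_u$ by
\[
j(v)=\max\Big(0,\ \max_{z\in Y_{u'}\setminus A_u}\big(j(z)-\operatorname{dist}(z,v)\big)\Big),
\]
with distances taken in $G[V_{u'}]-A_u$. This keeps the values on $Y_{u'}\setminus A_u$, since they differ by at most $1$. It also differs by at most $1$ across each edge. In each region, draw $y^0$ from $\mu^0$ and $y^1$ from $\mu^1$ independently. Give $v\notin A_u$ the label $h_{j(v)}(y^0_v,y^1_v)$, and keep the pins on $A_u$. The same map is used at $v$ in all regions, so the resulting laws form the required solution. By~\eqref{eq:diag}, a pinned vertex can be assigned any index $j$. So Lemma~\ref{lem:glue} also applies to scopes that meet $A_u$.

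Let $e_t$ be the expected value of the potential of $t$ under $\mu$. Fix the shift and average the construction over $x^0$ and $x^1$. The expected value for $t$ is still $e_t$, except possibly in two cases:
\begin{itemize}
\item $t$ is assigned to $u$ and its scope is mixed;
\item $t\in\mathcal{T}_{u'}$, the set $Y_{u'}$ is mixed, and $j>0$ somewhere on the scope.
\end{itemize}
In both cases $t$ is near $u$, and Lemma~\ref{lem:glue} bounds its expected value by $2\kappa e_t$. For a given term this happens for at most a fraction $L/k$ of the shifts. Thus a term near $u$ loses a factor of at most $1+\eta$, and other terms lose nothing. The inflated weights allow exactly this loss, so
\[
\Ex\,\Phi(\sigma)\le\sum_{t\in\mathcal{T}_u}w^u_te_t=\Lambda_u(\alpha).
\]

Finally we remove the randomness. The function $\Phi$ is a sum of functions on cliques of the torso, and their tables can be computed by linear programming. For each shift, first choose $x^0$ within the lists to minimize the expectation of $\Phi$ over $x^1$. Then choose $x^1$ within the lists to minimize $\Phi$. Both steps are dynamic programs of width $O(k)$. Keep the best shift.
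\end{proof}

\section{Inapproximability}\label{sec:hard}

In Sections~\ref{sec:blocks} to~\ref{sec:lattice} we assume that $\Gamma$ is not homotopy-symmetric and prove Theorem~\ref{thm:neg}. We find states that can be transmitted over any distance at no cost, and we use them to encode MAX-CUT.

\subsection{Blocks}\label{sec:blocks}

A \emph{block} is a copy of the vertex set $D^2$. A labeling of a block is an operation.

\begin{Lem}\label{lem:block}
There is an instance on one block whose energy $F$ satisfies $F(f)=F(f^\top)$ for all $f$, and whose minimizers $f$ satisfy $\link(f,f)=0$ and are not homotopic to $f^\top$.
\end{Lem}

\begin{proof}
Let $\mathcal{O}$ be the set of operations that are homotopic to their transposes. It is closed under transposition. Lemma~\ref{lem:dual} gives an energy $F_0$ with $2F_0(f)>F_0(p_1)+F_0(p_2)$ for all $f\in\mathcal{O}$. Put
\[
F(f)=F_0(f)+F_0(f^\top)+K\link(f,f).
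\]
The link is unchanged when both arguments are transposed, so $F(f)=F(f^\top)$. Since $\link(p_1,p_1)=0$, we have $F(p_1)=F_0(p_1)+F_0(p_2)$. Every $f\in\mathcal{O}$ has larger energy. For large $K$, so does every $f$ with $\link(f,f)>0$.
\end{proof}

Let $Z$ be the set of minimizers of $F$. Let $d$ be the shortest-path distance in the complete graph on all operations, with edge lengths $\link(f,g)$. Two members of $Z$ are at distance zero exactly when they are homotopic. Identifying such members gives a finite metric space $(Y,d)$. Transposition induces an isometric involution $T$ of $Y$. By Lemma~\ref{lem:block}, $T$ has no fixed point.

A \emph{wire} of length $m$ between two blocks is a chain of $m$ links through $m-1$ new blocks. Suppose that $m\ge L$ and that the ends carry $f,g\in Z$. Then the minimum energy of the wire is exactly $d(f,g)$. Indeed, a shortest path has fewer than $L$ edges, and it can be padded with copies of $f$ at no cost. A \emph{twisted wire} reads its last block transposed, and has minimum energy $d(f,g^\top)$. Thus wires of any sufficiently large length realize the two potentials
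\[
\Delta=\{\,d(x,y),\ d(x,Ty)\,\}
\]
on the label set $Y$.

\subsection{Encoding MAX-CUT}

\begin{Lem}\label{lem:cut}
There are constants $\alpha$ and $\beta>0$ with the following property. From a cubic graph $Q$ on $N$ vertices we can construct, in polynomial time, an instance of $\MIN(\Delta)$ with optimum $\alpha N-\beta\operatorname{maxcut}(Q)$. Its number of vertices is a fixed multiple of $N$. Each vertex occurs in a bounded number of terms, and the weights come from a fixed finite set.
\end{Lem}

\begin{proof}
Apply Lemma~\ref{lem:core} to $\Delta$ to obtain $C\subseteq Y$ and $J$. We first show that $TC=C$. For each vertex $a$ of $J$, add a new vertex $a'$ and the term $d(z_a,Tz_{a'})$. The optimum does not change, since we can set $z_{a'}=Tz_a$. In an optimal $C$-valued configuration, the labels $z_a$ therefore run through $C$, and $Tz_a=z_{a'}\in C$.

Call a subset of $C$ \emph{definable} if it is the set of minimizers over $C$ of a function $\sum_{y\in C}\gamma_y\,d(x,y)$ with rational $\gamma_y\ge0$. The set $C$ itself is definable. The minimizers of such a function over a definable set again form a definable set, as we see by adding a large multiple of the defining function.

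Let $S$ be a minimal $T$-invariant definable set. For $y\in S$, the function
\[
x\mapsto d(x,y)+d(x,Ty)
\]
is $T$-invariant. By minimality it is constant on $S$. The expression is also symmetric in $x$ and $y$, so it takes a single value $\delta$ on $S\times S$.

Since $T$ has no fixed point, $|S|\ge2$. Let $a\ne b$ be a closest pair in $S$. The minimizers of $d(x,a)+d(x,b)$ over $S$ are exactly $a$ and $b$. So $\{a,b\}$ is definable, say with coefficients $\gamma_y$. For $x,y\in\{a,b\}$ we have
\begin{equation}\label{eq:cut}
d(x,Ty)=\begin{cases}\delta&\text{if }x=y,\\ \delta-d(a,b)&\text{if }x\ne y.\end{cases}
\end{equation}

The labels $a$ and $b$ are not available as constants, so we represent them inside copies of $J$. A \emph{vertex gadget} consists of a copy $z$ of $J$ with a large weight, one further vertex $x$, and the terms $\sum_y\gamma_y\,d(x,z_y)$. By Lemma~\ref{lem:core}(b), its optimal $C$-valued configurations are exactly those in which $z$ is optimal for $J$ and $x\in\{z_a,z_b\}$.

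Take a gadget $(z^i,x^i)$ for each vertex $i$ of $Q$. For each edge $ij$ add
\begin{equation}\label{eq:edge}
d(x^i,Tx^j)+K'\sum_{y\in C}d(z^i_y,z^j_y),
\end{equation}
where $K'$ is large enough that $z^i\ne z^j$ costs at least $\delta$. Finally, multiply the weights inside the gadgets by a large constant. Resetting a gadget affects only three expressions~\eqref{eq:edge}. So in an optimal $C$-valued configuration every gadget is optimal.

Such a configuration defines a cut of $Q$, according to whether $x^i=z^i_a$ or $x^i=z^i_b$. By~\eqref{eq:cut} and Lemma~\ref{lem:core}(b), the expression~\eqref{eq:edge} is at least $\delta$ on an uncut edge and at least $\delta-d(a,b)$ on a cut edge. Conversely, any cut attains these values if every $z^i$ is the identity. This proves the lemma with $\beta=d(a,b)$.
\end{proof}

\subsection{Embedding in the Lattice}\label{sec:lattice}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
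Start with the instance of Lemma~\ref{lem:cut}. Replace each vertex by a \emph{main block} with energy $K''F$. Replace each term by a wire or a twisted wire, with the same weight and with length at least $L$.

Relabeling a main block affects only the first link of each wire at that block. So for a large constant $K''$, every optimal configuration has all main blocks in $Z$. The optimum of the new instance is therefore
\[
\OPT=\alpha'N-\beta\operatorname{maxcut}(Q)
\]
for a constant $\alpha'$. It does not depend on the lengths of the wires.

We choose these lengths to fit a drawing. Place the $i$-th main block in cell $(i,0)$ of a square grid. If the $e$-th wire joins main blocks $i$ and $i'$, route it up column $i$ to row $L+e$, along that row, and down column $i'$. Use one link for each step. A cell is visited by a bounded number of vertical segments and by at most one horizontal segment. So it holds a bounded number of blocks. Enlarge each cell to a square of constant side, and give the vertices in it distinct lattice points. Each term lies in one cell or in two neighboring cells. We obtain a lattice graph of constant range and polynomial size. The weights come from a fixed finite set and can be scaled to integers.

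There is a constant $\zeta>0$ such that estimating $\operatorname{maxcut}(Q)$ within $\zeta N$ is NP-hard for cubic graphs~\cite{bk}. Since $\OPT\le\alpha'N$, a $(1+\epsilon_0)$-approximation determines $\operatorname{maxcut}(Q)$ within $\epsilon_0\alpha'N/\beta$. Take $\epsilon_0=\zeta\beta/\alpha'$.
\end{proof}

\subsection{Arbitrary Vertex Potentials}

We use the following result of Thapper and \v{Z}ivn\'y~\cite{tz}. Suppose that $\Gamma$ can pin labels and has no symmetric fractional polymorphism. Then there are labels $a\ne b$ and a binary function $\psi$ whose minimizers are exactly $(a,b)$ and $(b,a)$. The function $\psi$ is obtained from the energy of an instance by fixing some variables and minimizing over others.

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Sufficiency was noted after Definition~\ref{def:hs}. For necessity, let $\omega$ witness homotopy-symmetry, and suppose that there is no symmetric fractional polymorphism. The unary potentials force $\omega$ to be idempotent. For $a\ne b$, they also force $f(a,b)$ to equal each of $a$ and $b$ with probability $\frac12$. Call $\{a,b\}$ \emph{rigid} if $f(a,b)\ne f(b,a)$ for all $f\in\supp\omega$.

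Let $\{a,b\}$ be rigid, and let $\Phi$ be a function of a tuple and a label that is improved by $\omega$. Let $s\ne t$ be tuples such that $f(s,t),f(t,s)\in\{s,t\}$ for every $f\in\supp\omega$, and $f(s,t)=f(t,s)$ for at least one such $f$. We claim that
\begin{equation}\label{eq:mod}
\Phi(s,a)+\Phi(t,b)=\Phi(s,b)+\Phi(t,a).
\end{equation}
Call the two sides $P$ and $P'$, and assume by symmetry that $P\le P'$. By~\eqref{eq:fp},
\[
\Ex_f\big[\Phi(f(s,t),f(a,b))+\Phi(f(t,s),f(b,a))\big]\le P.
\]
If $f(s,t)\ne f(t,s)$, the bracket is $P$ or $P'$. The events $f(s,t)=f(t,s)=s$ and $f(s,t)=f(t,s)=t$ are equally likely, as we see at any coordinate where $s$ and $t$ differ. Their probability is positive, and on their union the bracket averages $(P+P')/2$. Hence $P=P'$.

Now take $a$, $b$ and $\psi$ from the cited result. Applying~\eqref{eq:fp} to the two minimizers of $\psi$ shows that $\{a,b\}$ is rigid. Suppose that some third label $e$ formed a rigid pair with neither $a$ nor $b$. By~\eqref{eq:mod}, the difference $\psi(x,a)-\psi(x,b)$ would be the same for $x=a$, $x=e$ and $x=b$. But it is positive at $a$ and negative at $b$. So the rigid pairs form a connected graph on $D$.

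Suppose that $p_1$ and $p_2$ are not homotopic. Among pairs of self-adjacent operations that are not homotopic, choose $s,t$ differing at the fewest points. For $f\in\supp\omega$, the operation $f(s,t)$ is self-adjacent and agrees at each point with $s$ or $t$. If it were different from both, minimality would make it homotopic to both. So $f(s,t)\in\{s,t\}$, and likewise $f(t,s)\in\{s,t\}$. Composing a homotopy from $f$ to $f^\top$ with $(s,t)$ gives a homotopy from $f(s,t)$ to $f(t,s)$. Hence these two operations are equal.

Apply~\eqref{eq:mod} to $W$, varying one coordinate of its second argument at a time. Since the rigid pairs connect $D$, the difference $W(s,z)-W(t,z)$ does not depend on $z$. But it is negative at $z=s$ and positive at $z=t$, a contradiction.
\end{proof}

\section{Conclusion}

We have classified all finite sets of nonnegative rational-valued potentials by whether energy minimization admits approximation schemes on bounded-crossing-number graphs. The tractable sets are exactly the homotopy-symmetric ones. For them, label pruning followed by Baker's technique gives an EPTAS, which extends to $H$-minor-free graphs when labels can be pinned.

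Two questions remain open. One is the classification of potentials with infinite values, since our pruning lemma needs the wire function to be finite. The other is the classification on planar graphs alone, where wires cannot in general cross.

\begin{thebibliography}{99}

\bibitem{baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 1994.

\bibitem{bk} P.~Berman and M.~Karpinski. On some tighter inapproximability results. \emph{ICALP}, 1999.

\bibitem{bbdl} R.~Brice\~no, A.~Bulatov, V.~Dalmau and B.~Larose. Dismantlability, connectedness, and mixing in relational structures. \emph{J. Combin. Theory Ser. B} 147, 2021.

\bibitem{dh} E.~D. Demaine and M.~Hajiaghayi. Equivalence of local treewidth and linear local treewidth and its algorithmic applications. \emph{SODA}, 2004.

\bibitem{dhk} E.~D. Demaine, M.~Hajiaghayi and K.~Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. \emph{FOCS}, 2005.

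\bibitem{dew} V.~Dujmovi\'c, D.~Eppstein and D.~R. Wood. Structure of graphs with locally restricted crossings. \emph{SIAM J. Discrete Math.} 31, 2017.

\bibitem{dmw} V.~Dujmovi\'c, P.~Morin and D.~R. Wood. Layered separators in minor-closed graph classes with applications. \emph{J. Combin. Theory Ser. B} 127, 2017.

\bibitem{flm} E.~Fox-Epstein, R.~Levin and D.~Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311.

\bibitem{fz} P.~Fulla and S.~\v{Z}ivn\'y. On planar valued CSPs. arXiv:1602.06323.

\bibitem{gb} A.~Grigoriev and H.~L. Bodlaender. Algorithms for graphs embeddable with few crossings per edge. \emph{Algorithmica} 49, 2007.

\bibitem{hadlock} F.~Hadlock. Finding a maximum cut of a planar graph in polynomial time. \emph{SIAM J. Comput.} 4, 1975.

\bibitem{kstw} S.~Khanna, M.~Sudan, L.~Trevisan and D.~P. Williamson. The approximability of constraint satisfaction problems. \emph{SIAM J. Comput.} 30, 2001.

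\bibitem{ktz} V.~Kolmogorov, J.~Thapper and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM J. Comput.} 44, 2015.

\bibitem{llt} B.~Larose, C.~Loten and C.~Tardif. A characterisation of first-order constraint satisfaction problems. \emph{Log. Methods Comput. Sci.} 3, 2007.

\bibitem{lsh} M.~Li, A.~Shekhovtsov and D.~Huber. Complexity of discrete energy minimization problems. arXiv:1607.08905.

\bibitem{mo} S.~Meyer and J.~Opr\v{s}al. A topological proof of the Hell--Ne\v{s}et\v{r}il dichotomy. \emph{SODA}, 2025.

\bibitem{mwz} B.~F. Mezei, M.~Wrochna and S.~\v{Z}ivn\'y. PTAS for sparse general-valued CSPs. \emph{LICS}, 2021. arXiv:2012.12607.

\bibitem{rs} N.~Robertson and P.~D. Seymour. Graph minors XVI: excluding a non-planar graph. \emph{J. Combin. Theory Ser. B} 89, 2003.

\bibitem{rwz} M.~Romero, M.~Wrochna and S.~\v{Z}ivn\'y. Pliability and approximating Max-CSPs. arXiv:1911.03204.

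\bibitem{taylor} W.~Taylor. Varieties obeying homotopy laws. \emph{Canad. J. Math.} 29, 1977.

\bibitem{tz} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63, 2016. arXiv:1210.2987.

\bibitem{wang} Y.-K. Wang. Approximate MAP estimation for pairwise potentials via Baker's technique. arXiv:1412.0340.

\end{thebibliography}

\end{document}
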